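# The path length of ℓ₁ smoothing Tikhonov denoising depends on the arithmetic of the smoothing weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solution path of the $\ell_1$ smoothing Tikhonov problem with identity design. The weight $\tau$ of the squared second differences is fixed, and the dimension $n$ grows. For $\tau=1/2$, where the Hessian has condition number at most $9$, the path can have $2^{\lfloor (n-7)/8\rfloor}$ pieces. Exponentially long paths also occur for a dense set of weights in $[10,\infty)$. They cannot occur unless $1/\tau$ is an algebraic integer. For every rational weight other than $1$, $1/2$ and $1/3$, all paths have at most $\exp(O(\log^4 n))$ pieces. For every transcendental weight they have $e^{o(n)}$ pieces, and no better bound holds for all transcendental weights. The constants in the upper bounds depend on $\tau$.

**Keywords:** Tikhonov regularization; splitting method; regularization path; lower bound; algebraic integer

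## 1 Introduction

This paper concerns the smoothing Tikhonov regularization problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\tfrac{\delta}{2}\|\Delta x\|^2+\eta\|x\|_1, \tag{1.1}$$

where $\Delta=n^2D$ and $(Dx)_i=x_i-2x_{i+1}+x_{i+2}$ for $1\le i\le n-2$.

Zeng, Peng and Yang [1] give each term of (1.1) its own block of variables, and combine parallel and alternating updates with a correction step. Their method is iterative and treats one value of $\eta$. A natural improvement would be an efficient finite method that is exact for all $\eta$. The standard candidate is the homotopy method [2, 3], which follows the piecewise affine solution one piece at a time. Hebiri and van de Geer [4] propose it for penalties of this type.

We examine this candidate on the denoising problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|x-b\|^2+\tfrac{\tau}{2}\|Dx\|^2+\eta\|x\|_1,\qquad \tau>0. \tag{1.2}$$

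This is (1.1) with $A=I$ and $\tau=\delta n^4$. It also arises for every $A$ when the last two blocks of [1] are merged: the merged subproblem has the form (1.2) with $\tau=\delta n^4/\beta$, where $\beta$ is the penalty parameter. A fast exact solver for (1.2) would thus remove the need for the third block and the correction step.

Let $N_n(\tau)$ be the maximum, over $b\in\mathbb R^n$, of the number of sign vectors in $\{-1,0,1\}^n$ taken by the solution of (1.2) as $\eta$ ranges over $(0,\infty)$.

Exponentially long paths were constructed by Gärtner, Jaggi and Maria [5] for support vector machines, and by Mairal and Yu [6] for the lasso. The Gram matrix in [6] is dense and is built for the purpose, with a new small scale for each variable. In the other direction, Li and Singer [7] and Sharma [8] obtain polynomial bounds after every entry of the design is perturbed by Gaussian noise. These results do not apply to (1.2), whose Hessian is prescribed, pentadiagonal and well conditioned.

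We prove the following for fixed $\tau$, with constants depending on $\tau$.

- $N_n(1/2)\ge2^{\lfloor(n-7)/8\rfloor}$, and $N_n(\tau)$ grows exponentially for a dense set of $\tau\in[10,\infty)$.
- If $1/\tau$ is algebraic but not an algebraic integer, then $N_n(\tau)\le\exp(O(\log^4n))$. If $\tau\le1/4$, then $N_n(\tau)=O(n)$.
- If $\tau$ is transcendental, then $N_n(\tau)=e^{o(n)}$, and this is the best bound valid for all transcendental weights. For almost every $\tau$, it improves to $\exp(O(\sqrt n\log^3n))$.

For example, the worst case is exponential at $\tau=0.5$ and at most quasi-polynomial at $\tau=0.49$ and $\tau=0.51$. The lower bounds concern methods that trace the exact path. They do not bound the iteration count of the splitting method in [1].

Section 2 introduces a family of overdetermined linear systems that governs the path. Section 3 derives the upper bounds from them. The examples are constructed in Section 4, and Section 5 lists what remains open.

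## 2 The regularization path

Throughout, $C$ denotes positive constants depending only on $\tau$. Put

$$c=6+1/\tau,\qquad H=\tau^{-1}I+D^TD,\qquad q=b/\tau,\qquad t=\eta/\tau .$$

The spectrum of $H$ lies in $[1/\tau,1/\tau+16]$. With $g=q-Hx$, the unique solution $x=x(t)$ of (1.2) is characterized by

$$|g_i|\le t\quad\text{for all }i,\qquad g_i=t\operatorname{sign}x_i\quad\text{if }x_i\ne0. \tag{2.1}$$

For a fixed sign vector, these conditions are convex in $(x,t)$. Each sign vector therefore occupies an interval of values of $t$, on which $x(t)$ is affine.

Define the operator $T=T_c$ on sequences by

$$(Tv)_i=v_{i-2}-4v_{i-1}+cv_i-4v_{i+1}+v_{i+2}.$$

Its symbol is $c-6+(2-2\cos\omega)^2>0$, so it is positive definite on periodic sequences and on square-summable sequences. We have $(Hx)_i=(Tx)_i$ for $3\le i\le n-2$. The same holds for all $i$ if $x$ vanishes at $1,2,n-1,n$ and is extended by zero.

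**Definition 2.1** A *word* of length $\ell$ is a linear system in the unknowns $v_{-1},\dots,v_{\ell+2}$. At each site $i\in\{1,\dots,\ell\}$, it imposes one of five conditions:

$$(\mathrm Z)\ \ v_i=0;\qquad(\mathrm F_\pm)\ \ (Tv)_i=\pm1;\qquad(\mathrm R_\pm)\ \ v_i=0\ \text{ and }\ (Tv)_i=\pm1 .$$

Sites of type $\mathrm R_\pm$ are called *resonant*.

Let $r(L)$ be the largest number of resonant sites in a solvable word of length at most $L$. Let $\varepsilon(L)$ be the largest number in $(0,1]$ such that every unsolvable word of length at most $L$ has residual at least $\varepsilon(L)$, in the maximum norm, at every real vector. This number exists because there are finitely many such words and the range of a matrix is closed.

**Remark 2.1** Every minor of the augmented matrix of a word of length $\ell$ equals $Q(c)$ for some $Q\in\mathbb Z[X]$. The degree of $Q$ is at most $\ell$, and the absolute values of its coefficients sum to at most $12^\ell$.

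If $c$ is algebraic and $|\cdot|_*$ is a fixed absolute value on $\mathbb Q(c)$, then Liouville's inequality [9, Section 1.5] gives

$$e^{-C\ell}\le|Q(c)|_*\le e^{C\ell}\qquad\text{whenever }Q(c)\ne0. \tag{2.2}$$

Indeed, the upper bound holds at every place, with $C=0$ at all but finitely many, and the product formula gives the lower bound. If $c$ is transcendental, then (2.2) holds for the non-archimedean absolute value on $\mathbb Q(c)$ defined by $|Q(c)|_*=2^{\deg Q}$.

**Remark 2.2** Suppose $1/\tau$ is not an algebraic integer. Then $\mathbb Q(c)$ has a non-archimedean absolute value that satisfies (2.2) and $|c|_*>1$. For algebraic $c$, take a prime ideal at which $c$ is not integral. For transcendental $c$, take the absolute value just defined.

## 3 The upper bounds

We first show that a coordinate which changes sign between two occurrences of the same local sign pattern is nearly resonant. We then show that resonant sites are rare.

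The first lemma is a monotone version of the decay estimate for inverses of band matrices [10]. Its proof uses the weighting argument of Combes and Thomas [11].

**Lemma 3.1** *There is $\theta\in(0,1)$, depending only on $\tau$, with the following property. If $e,f\in\mathbb R^n$ satisfy $e_j(He-f)_j\le0$ for all $j$, then*

$$|e_i|+|(He)_i|\le C\max_j\theta^{|i-j|}|f_j|\qquad\text{for all }i. \tag{3.1}$$

*Moreover, $\|x(t)-x(t')\|_\infty\le C|t-t'|$.*

*Proof* Choose $\theta$ with $10(\theta^{-4}-1)\le1/(2\tau)$. Fix $i$ and put $W=\operatorname{diag}(\theta^{2|j-i|})_j$. The absolute row and column sums of $WHW^{-1}-H$ are at most $1/(2\tau)$. Hence

$$\tfrac1{2\tau}\|We\|^2\le\langle We,WHe\rangle\le\langle We,Wf\rangle .$$

Thus $|e_i|\le2\tau\|Wf\|\le C\max_j\theta^{|i-j|}|f_j|$. Applying this bound at the sites within distance two of $i$ gives (3.1).

For the last assertion, take $e=x(t)-x(t')$ and $f=(t'-t)g(t')/t'$. Then $He-f=t\,(g(t')/t'-g(t)/t)$. The hypothesis follows from (2.1) and the monotonicity of $\partial|\cdot|$. Finally, $\|f\|_\infty\le|t-t'|$. □

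**Lemma 3.2** *For each $L\ge1$ there is a positive integer $M\le C(1+\log(1/\varepsilon(L)))$ with the following property. Let $J$ be an interval of at most $L$ sites, and let $J'$ consist of the sites within distance $M$ of $J$. If $t_1<t_2$ and the signs of $x(t_1)$ and $x(t_2)$ agree on $J'$, then at most $r(L)+4$ coordinates in $J$ have nonconstant sign on $[t_1,t_2]$.*

*Proof* Let $\bar x(t)$ be the affine interpolant of $x(t_1)$ and $x(t_2)$. Put $\bar g=q-H\bar x$ and $u=-\bar x'$, so that $\bar g'=Hu$. By convexity, $(\bar x,\bar g)$ satisfies (2.1) at the sites of $J'$ throughout $[t_1,t_2]$.

Fix $t\in(t_1,t_2)$, and put $\rho=\min(t-t_1,t_2-t)$ and $e=x(t)-\bar x(t)$. Monotonicity gives $e_j(He)_j\le0$ on $J'$, and the Lipschitz bound gives $\|e\|_\infty\le C\rho$. Apply (3.1) with $f=0$ on $J'$ and $f=He$ elsewhere. For a constant $C_1=C_1(\tau)$, we obtain

$$|x_i(t)-\bar x_i(t)|+|g_i(t)-\bar g_i(t)|\le C_1\theta^M\rho\qquad(i\in J). \tag{3.2}$$

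Let $M$ be the least positive integer with $C_1\theta^M<\varepsilon(L)$. We will use the fact that a nonnegative affine function $y$ on $[t_1,t_2]$ satisfies $y(t)\ge\rho|y'|$.

Let $i\in J$, and let $s_i$ be the common sign of $x_i(t_1)$ and $x_i(t_2)$.

- Suppose $s_i\ne0$. Then $(Hu)_i=s_i$. If the sign of $x_i$ is not constant, then $s_ix_i(t)\le0$ at some interior $t$. Using (3.2) with $y=s_i\bar x_i$, we get $|u_i|\le C_1\theta^M$.
- Suppose $s_i=0$. Then $u_i=0$. If the sign of $x_i$ is not constant, then $g_i(t)=\sigma t$ at some interior $t$, with $\sigma=\pm1$. Using (3.2) with $y=t-\sigma\bar g_i$, we get $|(Hu)_i-\sigma|\le C_1\theta^M$.

Thus $u$ has residual below $\varepsilon(L)$ in a word on $J\cap[3,n-2]$ whose resonant sites are the coordinates of nonconstant sign. This word must be solvable, so it has at most $r(L)$ resonant sites. At most four sites of $J$ were omitted. □

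Let $P(X)$ be the largest number of sign patterns that one path shows on an interval of at most $X$ sites, over all $n$ and $b$. Then $N_n(\tau)\le P(n)$ and $P(X)\le3^X$.

**Lemma 3.3** *With $L,M$ as in Lemma 3.2 and $k=\lceil X/L\rceil$,*

$$P(X)\le k\,3^{k(r(L)+4)}\,P(L+2M). \tag{3.3}$$

*Proof* List the sign vectors of the path in order of increasing $t$. Cover the given interval by at most $k$ intervals $J$ of at most $L$ sites.

For each $J$, split the list into blocks. A block starts at the first unused entry and ends at the last entry having the same pattern on $J'$. Different blocks start with different patterns on $J'$, so there are at most $P(L+2M)$ blocks. By Lemma 3.2, at most $r(L)+4$ coordinates of $J$ vary within a block.

The common refinement of these partitions has at most $kP(L+2M)$ blocks. In each of them, at most $k(r(L)+4)$ coordinates of the given interval vary. □

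**Lemma 3.4** *If $1/\tau$ is not an algebraic integer, then $r(L)\le C\log^3(2L)$.*

*Proof* A word solvable over $\mathbb R$ is solvable over $\mathbb K=\mathbb Q(c)$. In this proof, all vectors have entries in $\mathbb K$. We use the absolute value of Remark 2.2 and put $\Lambda=|c|_*>1$. Integers have absolute value at most $1$.

*Step 1: splitting a solution.* Consider a word of length $\ell$. Let $S$ be the set of sites not of type Z, with prescribed signs $s_i$. Let $V$ be the space of vectors $u$ that vanish at the Z sites and satisfy $(Tu)_i=0$ on $S$. For $u\in V$,

$$|u_i|_*\le\Lambda^{-1}\max_{0<|j-i|\le2}|u_j|_*\qquad(1\le i\le\ell). \tag{3.4}$$

In particular, $u=0$ if its four boundary entries vanish. The square system for the interior entries is therefore nonsingular. Hence $V=V^+\oplus V^-$, where $V^+$ is defined by $u_{-1}=u_0=0$ and $V^-$ by $u_{\ell+1}=u_{\ell+2}=0$. Both spaces have dimension two.

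Write $u=u^++u^-$ accordingly, and let $1\le k\le\ell$. Put

$$U^+=\max(|u^+_{k+1}|_*,|u^+_{k+2}|_*),\qquad U^-=\max(|u^-_{k-1}|_*,|u^-_k|_*).$$

By (3.4),

$$\max_{i\le k}|u_i^+|_*\le U^+/\Lambda,\qquad\max_{i>k}|u_i^-|_*\le U^-/\Lambda. \tag{3.5}$$

Suppose $|u_i|_*\le B$ for $k-1\le i\le k+2$. Then $U^\pm\le\max(B,U^\mp/\Lambda)$, so $U^\pm\le B$. Iterating (3.5) gives

$$|u_i^+|_*\le B\Lambda^{-(k-i)/2}\quad(i\le k),\qquad|u_i^-|_*\le B\Lambda^{-(i-k)/2}\quad(i>k). \tag{3.6}$$

Let $z$ be the vector supported on $S$ with $(Tz)_i=s_i$ on $S$. These equations give $\max_i|z_i|_*\le1/\Lambda$, and then $|cz_i|_*=1$ for all $i\in S$. Consequently, for every solution $v$ of the word,

$$u=c(v-z)\in V\quad\text{and}\quad|u_i|_*=1\ \text{ at every resonant site }i. \tag{3.7}$$

*Step 2: classifying the resonant sites.* Fix a solvable word of length at most $L$, and put $m=\lceil\log_2L\rceil$. For a resonant site $k$ and $0\le j\le m$, consider the vectors satisfying the conditions at all sites at distance less than $2^j$ from $k$. Their quadruples $(v_{k-1},v_k,v_{k+1},v_{k+2})$ form a nonempty affine space $E_j(k)$.

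These spaces decrease with $j$, and they have dimension at most three because $v_k=0$. Classify the resonant sites by the sequence $d_j=\dim E_j(k)$. There are at most $\binom{m+4}{3}$ classes. It suffices to prove that each class $\mathcal C$ has at most $C$ members.

Let $\nu_j$ be the largest number of members of $\mathcal C$ in an interval of at most $2^j$ sites. Then $\nu_0\le1$, $\nu_{j+1}\le2\nu_j$ and $\nu_m=|\mathcal C|$. The sequence $(d_j)$ has at most four constant runs, so it is enough to show that

$$j<j'\ \text{ and }\ d_j=d_{j'}\quad\Longrightarrow\quad\nu_{j'}\le C\nu_j. \tag{3.8}$$

*Step 3: proof of (3.8).* Let $I$ be an interval of at most $2^{j'}$ sites, and let $k\in\mathcal C\cap I$. By Cramer's rule and (2.2), $E_j(k)$ contains a quadruple whose entries have absolute value at most $\exp(C2^j)$. Since $E_j(k)=E_{j'}(k)$, this quadruple extends to a solution $v^k$ of the subword on $I$.

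Apply Step 1 to that subword, with $u^k=c(v^k-z)$. By (3.6) and (3.7), there is a positive integer $\rho\le C2^j$, independent of $k$, such that every resonant site $i\in I$ satisfies

$$|(u^k)^+_i|_*<1\ \text{ if }i\le k-\rho,\qquad|(u^k)^+_i|_*=1\ \text{ if }i\ge k+\rho .$$

Suppose $\mathcal C\cap I$ contains sites $k_1<\dots<k_6$ with consecutive gaps at least $\rho$. Evaluate $(u^{k_1})^+$, $(u^{k_3})^+$ and $(u^{k_5})^+$ at $k_2,k_4,k_6$. The resulting $3\times3$ matrix has entries of absolute value $1$ on and above the diagonal, and of absolute value less than $1$ below it. Its determinant therefore has absolute value $1$. This contradicts $\dim V^+=2$.

Hence five intervals of $\rho$ sites cover $\mathcal C\cap I$, which proves (3.8). □

**Lemma 3.5** *If $\tau$ is algebraic, then $\varepsilon(L)\ge e^{-CL}$. For almost every $\tau$, $\varepsilon(L)\ge e^{-CL^2}$.*

*Proof* Write an unsolvable word of length $\ell$ as $Fv=f$. Choose a nonzero minor $Q(c)$ of $[F\mid f]$ of order $\operatorname{rank}F+1$. It uses the last column, and it is unchanged when $f$ is replaced by $f-Fv$. Expansion along that column gives

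$$|Q(c)|\le e^{C\ell}\|f-Fv\|_\infty .$$

The first assertion now follows from (2.2) for the usual absolute value.

At most $5^\ell2^{2\ell}2^{\ell+5}=32\cdot40^\ell$ nonzero polynomials occur as minors of words of length $\ell$. Each has at most $\ell$ roots. By the Borel–Cantelli lemma, almost every $c$ is at distance at least $50^{-\ell}$ from all these roots once $\ell$ is large. Since the leading coefficients are nonzero integers, $|Q(c)|\ge50^{-\ell^2}$. This proves the second assertion. □

**Theorem 3.1** *Fix $\tau>0$, and let $n\ge3$.*

1. *If $1/\tau$ is algebraic but not an algebraic integer, then $\log N_n(\tau)\le C\log^4n$.*
2. *If $\tau$ is transcendental, then $\log N_n(\tau)=o(n)$.*
3. *For almost every $\tau$, $\log N_n(\tau)\le C\sqrt n\log^3n$.*

*Proof* In case 1, Lemma 3.5 gives an integer $K$ such that $L+2M\le KL$ for all $L$. Use (3.3) with $L=2^j$ and $X=2KL$. By Lemma 3.4,

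$$\log P(K2^{j+1})\le\log P(K2^j)+C(j+1)^3 .$$

Summing over $j\le\log_2n$ proves the bound.

In case 2, keep $L$ fixed and let $X=n\to\infty$ in (3.3). This gives

$$\limsup_{n\to\infty}\frac{\log N_n(\tau)}n\le\frac{(r(L)+4)\log3}{L}.$$

The right-hand side tends to zero as $L\to\infty$, by Lemma 3.4.

In case 3, we may assume that $\tau$ is transcendental and that $L+2M\le KL^2$ for all $L$. Taking $L=2^j$ and $X=4KL^2$ gives

$$\log P(K4^{j+1})\le\log P(K4^j)+C2^j(j+1)^3 .$$

Now sum over $j\le\log_4n$. □

Small weights need no arithmetic hypothesis. The next proof uses the known connection between monotone paths and diagonal dominance of the inverse Hessian [12].

**Theorem 3.2** *If $\tau\le1/4$, then $N_n(\tau)\le Cn$. Consequently, $N_n(\tau)\le\exp(C\log^4n)$ for every rational $\tau\notin\{1,1/2,1/3\}$.*

*Proof* Here $c\ge10$. Let $\phi$ be the even sequence supported on $[-5,5]$ with

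$$(\phi_0,\dots,\phi_5)=(296,113,13,-8,-5,-1).$$

Then $\psi=T_{10}\phi$ is even and supported on $[-7,7]$, with

$$(\psi_0,\dots,\psi_7)=(2082,-1,1,0,-1,2,-1,-1).$$

For finitely supported $v$ and $w=T_{10}v$, we have $\psi*v=\phi*w$. This gives $2068\|v\|_\infty\le576\|w\|_\infty$, and then

$$|2082v_i-296w_i|\le280\|w\|_\infty+14\|v\|_\infty\le284\|w\|_\infty. \tag{3.9}$$

Let $s$ be the sign vector on an open piece of the path, and suppose $S=\{i\in[3,n-2]:s_i\ne0\}$ is nonempty. Take $v$ supported on $S$ with $(T_cv)_i=s_i$ on $S$.

At a site $j$ maximizing $|w_j|$, (3.9) shows that $v_j$ is nonzero and has the sign of $w_j$. Thus $j\in S$ and $\|w\|_\infty\le|w_j+(c-10)v_j|=1$. Substituting $w_i=s_i-(c-10)v_i$ in (3.9) gives

$$s_iv_i\ge\frac{12}{2082+296(c-10)}\qquad(i\in S).$$

The vector $e=-x'(t)-v$ satisfies $\|e\|_\infty\le C$, and $e_j(He)_j=0$ for $3\le j\le n-2$. By Lemma 3.1, $|e_i|\le C\theta^{\min(i,n-i)}$. Hence $|x_i(t)|$ is nonincreasing in $t$ for all $i$ outside a fixed set of at most $C$ sites near the ends. Each such coordinate changes sign at most once, so $N_n(\tau)\le3^C(n+1)$.

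A rational algebraic integer is an integer, so Theorem 3.1 covers the remaining rational weights in the statement. □

## 4 Examples with exponential paths

We now turn periodic resonance into an exponentially long path. As in the constructions of [5, 6, 13], each added unit multiplies the number of sign vectors. Here the matrix cannot be adjusted, so the doubling must come from the data alone.

Put $\mathbb S=\{i\in\mathbb Z:i\not\equiv2\pmod4\}$.

**Lemma 4.1** *Let $6<c<16$, and let $h\ge1$ be an integer. Suppose an even sequence $v$ supported on $\mathbb S$ satisfies*

$$(Tv)_i=s_i\in\{\pm1\}\quad(i\in\mathbb S),\qquad v_i=0\quad(i\in4h\mathbb Z).$$

*Then, for every $n\ge15$,*

$$N_n(\tau')\ge2^{\lfloor(n-7)/(8h)\rfloor}$$

*for all $\tau'$ in a neighborhood of $\tau=1/(c-6)$. The neighborhood may depend on $n$.*

*Proof* Put $m=\lfloor(n-7)/8\rfloor$, $\ell=4m+1$ and $S=\mathbb S\cap[-\ell,\ell]$. Shift the coordinate labels so that they include $[-\ell-2,\ell+2]$. Then $H$ acts as $T$ on vectors supported on $S$.

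*Step 1: doubling.* We construct even vectors $p$ and $\xi=\xi^\sigma$ supported on $S$, for $\sigma\in\{0,1\}^m$. The vector $p$ is independent of $\sigma$ and vanishes except at the sites $\pm(4k-1)$.

Start with $\xi_0=\xi_1=\xi_3=0$. At stage $k=1,\dots,m$, the entries $\xi_{4k-3}$ and $\xi_{4k-1}$ are known for every $\sigma$. Choose $p_{4k-1}$ so that

$$y=p_{4k-1}-\xi_{4k-3}-(c-1)\xi_{4k-1}$$

satisfies $s_{4k}y<0$ for every $\sigma$. Define $\xi_{4k}$ and $\xi_{4k+1}$ by

$$(\xi_{4k},\ \xi_{4k-1}+\xi_{4k+1})=\begin{cases}(0,y),&\sigma_k=0,\\[2pt]-\dfrac{y}{16-c}\,(4,c),&\sigma_k=1.\end{cases}$$

If $k<m$, also put $\xi_{4k+3}=-\xi_{4k-1}+4\xi_{4k}-c\xi_{4k+1}$.

Let $\zeta=\zeta^\sigma=p-T\xi$. In both cases $\xi_{4k-1}+\xi_{4k+1}-4\xi_{4k}=y$, so $\zeta_{4k-1}=0$. Also $\zeta_0=\zeta_1=0$, and $\zeta_{4k+1}=0$ for $k<m$. Since $\zeta_{4k}=4(\xi_{4k-1}+\xi_{4k+1})-c\xi_{4k}$, we have

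$$\begin{aligned}\sigma_k=0:&\quad\xi_{4k}=0,\quad s_{4k}\zeta_{4k}<0;\\ \sigma_k=1:&\quad s_{4k}\xi_{4k}>0,\quad\zeta_{4k}=0.\end{aligned} \tag{4.1}$$

*Step 2: placing the vectors on one path.* Keep only those $\sigma$ with $\sigma_k=1$ whenever $h\nmid k$. There are $2^{\lfloor m/h\rfloor}$ of them. Call the sites $\pm4k$ with $1\le k\le m$ and $h\mid k$ *switches*.

Let $\hat v$ and $\hat s$ be the restrictions of $v$ and $s$ to $S$, extended by zero. Then $(T\hat v)_i=\hat s_i$ on $S\setminus\{\pm\ell\}$. Reverse the two signs $\hat s_{\pm\ell}$ if necessary, so that

$$\gamma=(T\hat v)_\ell-\hat s_\ell\ne0.$$

Let $\tilde s$ be $\hat s$ with its entries at the switches set to zero. For $t_0>0$, define

$$q=t_0(H\tilde s+\hat s)+p,\qquad t^\sigma=t_0-\zeta^\sigma_\ell/\gamma,\qquad x^\sigma=t_0\tilde s+\xi^\sigma-(t^\sigma-t_0)\hat v .$$

The vector $q$ is independent of $\sigma$, and $t^\sigma-t_0$ is independent of $t_0$. We have

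$$g^\sigma=q-Hx^\sigma=t_0\hat s+\zeta^\sigma+(t^\sigma-t_0)H\hat v .$$

For sufficiently large $t_0$, conditions (2.1) hold at every site:

- At a site of $S$ that is not a switch, $g_i^\sigma=t^\sigma\hat s_i$ and $x_i^\sigma$ has sign $\hat s_i$. At $\pm\ell$, the equality follows from the choice of $t^\sigma$.
- At a switch, $\hat v_i=0$. Hence $x_i^\sigma=\xi_i^\sigma$ and $g_i^\sigma=t^\sigma s_i+\zeta_i^\sigma$, and (4.1) gives (2.1).
- Outside $S$, $x_i^\sigma=0$ and $g_i^\sigma$ is independent of $t_0$, so $|g_i^\sigma|<t^\sigma$.

Thus $x^\sigma=x(t^\sigma)$. By (4.1), these vectors have distinct supports.

At every zero coordinate, the inequality $|g_i^\sigma|<t^\sigma$ is strict. The solution of the linear system on each support depends continuously on $H$. All these sign vectors therefore persist under a small change of $\tau$, with $q$ and the $t^\sigma$ fixed. □

**Remark 4.1** Each of these supports also persists on an open interval of $t$. The lemma therefore bounds the number of affine pieces as well as the number of sign vectors.

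**Example 4.1** Let $\tau=1/2$, so that $c=8$. Set $v_i=0$ for even $i$, and $v_{4k\pm1}=(-1)^k/8$. Then

$$(Tv)_{4k\pm1}=(-1)^k,\qquad(Tv)_{4k}=-(-1)^k .$$

Lemma 4.1 applies with $h=1$.

**Example 4.2** We construct values of $c$ satisfying Lemma 4.1 arbitrarily close to any $c_0\in(6,6.1)$.

For $6<c<16$, put $\alpha=c-16/c$ and $\mu=16/c-1>0$. Since $\alpha>\mu+1$, there is a unique $\nu\in(0,1)$ with

$$(\mu+\nu)(\mu+1/\nu)=\alpha^2.$$

It depends analytically on $c$. Put $a=\alpha/(\mu+\nu)$ and $d=4(a+1)/c$. Define an even summable sequence $G$, supported on $\mathbb S$, by

$$G_0=\frac{c+1-\nu a}{4},\qquad G_1=1,\qquad(G_{4k-1},G_{4k},G_{4k+1})=(-\nu)^k(a,d,1)\quad(k\ge1).$$

Then $(TG)_1=0$. At the sites $4k-1,4k,4k+1$, the values of $(-\nu)^{-k}TG$ are

$$\alpha a-\mu-1/\nu,\qquad cd-4(a+1),\qquad\alpha-(\mu+\nu)a,$$

and all three vanish. Thus $TG=0$ on $\mathbb S\setminus\{0\}$. Positive definiteness gives $(TG)_0\ne0$.

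For an even sign sequence $s$ on $\mathbb S$ with $s_0=-1$ and $s_1=1$, put

$$\Phi_s(c)=\frac12\sum_{i\in\mathbb S}s_iG_i=\kappa+\sum_{i\in\mathbb S,\ i\ge3}s_iG_i,\qquad\kappa=\frac{7-c+\nu a}{8}.$$

If $s$ has period $4h$, there is a unique $4h$-periodic $v$ supported on $\mathbb S$ with $Tv=s$ on $\mathbb S$. By uniqueness, $v$ is even. The symmetry of $T$ gives $2\Phi_s(c)=(TG)_0v_0$. Hence Lemma 4.1 applies at every zero of $\Phi_s$ with $s$ periodic. We find such a zero in three steps.

*Step 1: a zero at $c_0$, with $s$ not necessarily periodic.* For $6<c<6.1$, we have $3.33<\alpha<3.48$ and $1.62<\mu<1.67$. These bounds give, in turn,

$$4.3<\nu+1/\nu<5.3,\qquad0.19<\nu<0.25,\qquad1.7<a,d<2.$$

Therefore

$$\Sigma:=\sum_{i\ge3}|G_i|=\frac{(a+d+1)\nu}{1-\nu}>1>|\kappa|.$$

Since $\Sigma>1$ and $a,d<2$, each $|G_i|$ with $i\ge3$ is strictly smaller than $\sum_{j>i}|G_j|$.

We use Kakeya's greedy argument [14] at $c=c_0$. Starting from $\kappa$, choose each term $s_iG_i$ with sign opposite to the current partial sum, taking either sign if that sum is zero. By induction, the absolute value of the partial sum is always strictly smaller than the sum of the remaining $|G_j|$. Hence $\Phi_s(c_0)=0$. The strict inequality also shows that the terms $s_iG_i$ take each sign infinitely often.

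*Step 2: a change of sign.* The function $\Phi_s$ is analytic on $(6,16)$, because its series are power series in $\nu$ with bounded coefficients. As $c\to16$, we have $\nu\to0$ and $\nu a=(\mu\nu+1)/\alpha\to1/15$. Thus $\kappa\to-67/60$ and $\Sigma\to1/12$, so $\Phi_s$ is not identically zero.

Choose $c_1$ as close to $c_0$ as desired, with $\Phi_s(c_1)\ne0$. Reverse one pair $s_{\pm i}$, where $i$ is large and $s_iG_i(c_0)$ has the sign of $\Phi_s(c_1)$. The new sequence $s'$ satisfies $\Phi_{s'}(c_0)\Phi_{s'}(c_1)<0$.

*Step 3: periodicity.* Let $s''$ be the even $4h$-periodic sequence that agrees with $s'$ on $[-2h,2h]$. Since $G$ is summable, $\Phi_{s''}(c_0)\Phi_{s''}(c_1)<0$ for large $h$. So $\Phi_{s''}$ has a zero between $c_0$ and $c_1$, as required.

**Theorem 4.1** *The following lower bounds hold.*

1. *$N_n(1/2)\ge2^{\lfloor(n-7)/8\rfloor}$.*
2. *For a dense set of $\tau\in[10,\infty)$, $\liminf_{n\to\infty}n^{-1}\log N_n(\tau)>0$.*
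3. *Let $\omega_n\to0$ be any positive sequence. For a dense set of transcendental $\tau\in[10,\infty)$, $N_n(\tau)\ge e^{\omega_nn}$ for infinitely many $n$.*

*Proof* Part 1 is Example 4.1, and is trivial for $n<15$. Part 2 is Example 4.2, because $6<c<6.1$ corresponds to $\tau>10$.

For part 3, let $\mathcal U_k$ be the interior of the set of $\tau>10$ such that $N_n(\tau)\ge e^{\omega_nn}$ for some $n\ge k$. By the neighborhood assertion of Lemma 4.1, $\mathcal U_k$ contains all weights $\tau>10$ constructed in Example 4.2. It is therefore open and dense. By Baire's theorem, $\bigcap_k\mathcal U_k$ is dense, and it remains dense when the countably many algebraic numbers are removed. □

Part 3 shows that the $o(n)$ in Theorem 3.1 cannot be replaced by any single sublinear function valid for all transcendental weights.

## 5 Conclusions

Exact path following cannot give a polynomial-time replacement for splitting on the smoothing Tikhonov problem. It fails to do so even with identity design and condition number at most $9$. For identity design and a fixed weight, this exponential behavior is arithmetic in nature. It requires $1/\tau$ to be an algebraic integer smaller than $4$, yet it occurs on a dense subset of $[10,\infty)$.

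Three questions remain open. We have not decided the two remaining rational weights, $1$ and $1/3$. We do not know whether the quasi-polynomial bound of Theorem 3.1 can be made polynomial. Finally, our asymptotic bounds do not cover the regime in which $\tau$ grows with $n$, such as $\tau=\delta n^4$ with $\delta$ fixed.

## References

1. Zeng, YH, Peng, Z, Yang, YF: A hybrid splitting method for smoothing Tikhonov regularization problem. *J. Inequal. Appl.* (2016). doi:10.1186/s13660-016-0981-8
2. Osborne, MR, Presnell, B, Turlach, BA: A new approach to variable selection in least squares problems. *IMA J. Numer. Anal.* **20**, 389-403 (2000)
3. Efron, B, Hastie, T, Johnstone, I, Tibshirani, R: Least angle regression. *Ann. Stat.* **32**, 407-499 (2004)
4. Hebiri, M, van de Geer, S: The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* **5**, 1184-1226 (2011)
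5. Gärtner, B, Jaggi, M, Maria, C: An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817
6. Mairal, J, Yu, B: Complexity analysis of the Lasso regularization path. In: Proceedings of ICML (2012). arXiv:1205.0079
7. Li, Y, Singer, Y: The well-tempered Lasso. *Proc. Mach. Learn. Res.* **80**, 3024-3032 (2018)
8. Sharma, D: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
9. Bombieri, E, Gubler, W: Heights in Diophantine Geometry. Cambridge University Press, Cambridge (2006)
10. Demko, S, Moss, WF, Smith, PW: Decay rates for inverses of band matrices. *Math. Comput.* **43**, 491-499 (1984)
11. Combes, JM, Thomas, L: Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.* **34**, 251-270 (1973)
12. Duan, J, Soussen, C, Brie, D, Idier, J, Wang, YP: On LARS/homotopy equivalence conditions for over-determined LASSO. *IEEE Signal Process. Lett.* **19**, 894-897 (2012)
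13. Klee, V, Minty, GJ: How good is the simplex algorithm? In: Inequalities III, pp. 159-175. Academic Press, New York (1972)
14. Kakeya, S: On the partial sums of an infinite series. *Sci. Rep. Tôhoku Imp. Univ.* **3**, 159-164 (1914)
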